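# Banded involutions, hemiplex numbers, and the least bandwidth of an indefinite Cholesky factor with bounded growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cholesky factor of a positive-semidefinite band matrix stays inside the band and exhibits no growth. Edelman and Holy extended this factorization to indefinite matrices using hemiplex entries, each of which carries two real numbers. Here we determine how much bandwidth is needed to dispense with the second number. It is shown that every real symmetric matrix $A$ of half-bandwidth $b$ can be written as $LSL^T$, where $L$ is lower triangular with half-bandwidth $2b$, $S=S^T=S^{-1}$ has half-bandwidth $b$, and $\|L\|^2\le \exp(O(b\log^2(b+1)))\|A\|$. The bound is independent of the order $K$ and the conditioning of $A$. If $L$ and $S$ may have half-bandwidths $(2+\delta)b$ and $(1+\delta)b$, the constant depends only on $\delta$. The value $2b$ is sharp: with one diagonal fewer, growth is unbounded. On an explicit family, every band-preserving pure-hemi factor either has growth at least a quarter of the condition number or needs both real components in at least $K/3$ columns. The upper bounds are existence results, and no fast algorithm for computing the factors is claimed.

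## 1. Introduction

Consider a system
$$Ax=f,$$
where $A$ is a real symmetric $K\times K$ matrix of half-bandwidth $b\ge1$, meaning that $A_{ij}=0$ for $|i-j|>b$. If $A$ is positive-semidefinite, its Cholesky factor has three useful properties. It lies within the band, it has only $\operatorname{rank}A$ nonzero columns, and its squared norm is $\|A\|$. (See [1] and [11, Theorem 3] for the singular case. Unmarked norms are Euclidean or spectral.)

Indefinite matrices make these properties hard to combine. Bunch's method has bounded growth for $b=1$ [3, 9], but Bunch–Kaufman pivoting does not in general keep a wider band [4]. The snap-back [10] and retraction [12] methods keep the reduced matrix banded by inserting extra transformations. Their outer factors are held in product form, and their growth bounds increase with $K$. One can always write $A=LPL^T$ with $P$ a signed symmetric partial permutation [15] (see also [7]). For generic $A$, however, this is unpivoted $LDL^T$ factorization, and its growth is unbounded. If symmetry is given up, partial pivoting doubles the upper bandwidth and has growth at most $2^{2b-1}$ [2].

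Edelman and Holy [8] keep both symmetry and the band by changing the number system. Their hemiplex Cholesky factor exists for every symmetric matrix. Its use in solving equations involves an auxiliary system with one unknown for each zero pivot. They close by asking about a continuous range of pivot parameters, intended to improve stability.

We ask how far any such factorization can be improved, and find a threshold at half-bandwidth exactly $2b$.

Below the threshold, bounded growth requires linearly many extra real columns. If the factor has half-bandwidth $h$ with $b\le h<2b$, some matrices require
$$(2b-h)\left\lfloor \frac{K}{4b-h}\right\rfloor$$
extra columns unless growth is at least a quarter of the condition number (Theorem 2). This applies to every choice of the pivot parameters of [8].

At the threshold, no extra columns are needed. Every $A$ has a real factorization
$$A=LSL^T,\qquad S=S^T=S^{-1},\qquad \|L\|^2\le C_b\|A\|, \tag{1}$$
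where $L$ is lower triangular with half-bandwidth $2b$ and $S$ has half-bandwidth $b$ (Theorem 9). Here $C_b=\exp(O(b\log^2(b+1)))$, and no permutation appears. Widening both bands by $\delta b$ makes the constant independent of $b$ as well (Corollary 10).

For general $b$, none of the indefinite factorizations cited above gives a real square banded outer factor with growth bounded independently of $K$.

## 2. Signed factorizations and the hemiplex numbers

A *signed factorization* with $m$ columns is an identity
$$A=XJX^T=\sum_{j=1}^m\sigma_jx_jx_j^T,\qquad x_j\in\mathbb R^K,\quad \sigma_j=\pm1. \tag{2}$$
It has *span* at most $h$ if the nonzero entries of each $x_j$ lie within $h+1$ consecutive positions. Its *growth* is $\|X\|^2/\|A\|$, which measures the cancellation in Eq. (2). We do not require $X$ to be square or triangular.

The hemiplex units of [8] satisfy $\mu^2=\nu^2=0$ and $\mu\nu=\nu\mu=-1/2$, and conjugation reverses their signs. The factors used there are *pure-hemi*, that is, $\mathcal L=L_\mu\mu+L_\nu\nu$ with $L_\mu$ and $L_\nu$ real and lower triangular. Thus
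$$\mathcal L\mathcal L^*=\tfrac12(L_\mu L_\nu^T+L_\nu L_\mu^T).$$
We measure such a factor by $\|\mathcal L\|^2=\frac12\|L_\mu L_\mu^T+L_\nu L_\nu^T\|$. A column is called *exceptional* if its $\mu$- and $\nu$-components are linearly independent.

**Lemma 1.** *Suppose $A=\mathcal L\mathcal L^*$, where $\mathcal L$ is pure-hemi with half-bandwidth $h$ and $e$ exceptional columns. Then $A$ has a signed factorization with span at most $h$, at most $K+e$ columns, and $\|X\|\le\|\mathcal L\|$.*

*Proof.* A column $u\mu+v\nu$ contributes
$$\tfrac12(uv^T+vu^T)=x_+x_+^T-x_-x_-^T,\qquad x_\pm=\tfrac12(u\pm v),$$
and $x_+x_+^T+x_-x_-^T=\frac12(uu^T+vv^T)$. If $u=\alpha w$ and $v=\beta w$, the single column $|\alpha\beta|^{1/2}w$ suffices, and $|\alpha\beta|ww^T\preceq\frac12(uu^T+vv^T)$. Summing over the columns proves the claim. ∎

The concrete factorizations of [8] make the $j$th diagonal entry a multiple of $\mu+d_j\nu$, and the entries below it multiples of $d_j\mu+\nu$, where $-1\le d_j\le1$. Such a column can be exceptional only if $|d_j|<1$. These are also the indices at which an additional unknown enters their forward substitution.

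## 3. Example factorizations and a lower bound

For $0<\epsilon<1$, let
$$T=\begin{bmatrix}\epsilon&1&0\\1&0&1\\0&1&\epsilon\end{bmatrix}.$$
Its eigenvalues are $\epsilon$ and $(\epsilon\pm\sqrt{\epsilon^2+8})/2$. Three factorizations illustrate the available choices as $\epsilon\to0$.

The $LDL^T$ factorization has three columns and span 1. Its pivots are $\epsilon$, $-1/\epsilon$ and $2\epsilon$, so its growth is unbounded. Splitting $T$ into two overlapping $2\times2$ blocks and diagonalizing each gives span 1 and bounded growth, but uses four columns. Finally,
$$T=uv^T+vu^T+2\epsilon e_3e_3^T,\qquad u=(1,0,1)^T,\quad v=(\epsilon/2,1,-\epsilon/2)^T,$$
gives the three bounded columns $(u\pm v)/\sqrt2$ and $\sqrt{2\epsilon}\,e_3$, with span 2.

One of these costs is unavoidable, for every $b$. Fix $b\le h<2b$ and put
$$d=2b-h,\qquad \ell=4b-h,\qquad q=\lfloor K/\ell\rfloor,$$
where $K\ge\ell$. For each $0\le j<q$ and $1\le i\le d$, place a copy of $T$ on the indices
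$$j\ell+i,\qquad j\ell+b+i,\qquad j\ell+2b+i.$$
These triples are disjoint. Set the remaining diagonal entries to 1 and all other entries to 0, and call the result $A_\epsilon$. It has half-bandwidth $b$ and $K-qd$ positive eigenvalues. Moreover, $\|A_\epsilon\|\le2$ and $\|A_\epsilon^{-1}\|=1/\epsilon$.

**Theorem 2.** *Every signed factorization of $A_\epsilon$ with span at most $h$ and $\|X\|^2<1/\epsilon$ has at least*
$$K+(2b-h)\left\lfloor\frac K{4b-h}\right\rfloor$$
*columns. The norm hypothesis holds whenever the growth is less than a quarter of the condition number of $A_\epsilon$.*

*Proof.* For $0\le j\le q$, let
$$F_j=\{j\ell-d+1,\dots,j\ell+d\}\cap\{1,\dots,q\ell\}.$$
These sets partition the $2qd$ first and last indices of the triples. The members of any one $F_j$ belong to different triples. Consecutive sets are at distance $\ell-2d+1=h+1$, so no column of $X$ has nonzero entries in two of them.

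Let $A^{(j)}$ be the sum of the terms in Eq. (2) whose column has a nonzero entry in $F_j$. Then $A^{(j)}$ agrees with $A_\epsilon$ in the rows and columns indexed by $F_j$. Its principal submatrix on $F_j$ and the corresponding middle indices is therefore
$$\begin{bmatrix}\epsilon I&I\\I&Y\end{bmatrix},\qquad \|Y\|\le\|X\|^2<1/\epsilon .$$
The Schur complement $Y-I/\epsilon$ is negative-definite. Hence $A^{(j)}$ has at least $|F_j|$ negative eigenvalues, and at least $|F_j|$ of its terms have a negative sign.

Summing over $j$ gives at least $2qd$ negative terms. There are also at least $K-qd$ positive terms, since $A_\epsilon$ has that many positive eigenvalues. The total is at least $K+qd$. The final assertion follows from $\|A_\epsilon\|^2\le4$. ∎

**Corollary 3.** *Take $h=b$ and let $3b$ divide $K$. Every pure-hemi factor of $A_\epsilon$ with half-bandwidth $b$ has either $\|\mathcal L\|^2\ge1/\epsilon$ or at least $K/3$ exceptional columns. In the parametrization of [8], the second alternative forces $|d_j|<1$ for at least $K/3$ indices.*

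*Proof.* Combine Lemma 1 with Theorem 2. ∎

The obstruction does not depend on the zeros inside the band of $A_\epsilon$. For fixed $\gamma<1/\epsilon$, the matrices admitting a factorization with fewer than $K+qd$ columns, span at most $h$ and $\|X\|^2\le\gamma$ form a compact set. This set therefore misses a neighborhood of $A_\epsilon$.

For $b=h=1$, the count $K+\lfloor K/3\rfloor$ is exact. Let $A$ be tridiagonal with $\|A\|=1$. For each index $i$ divisible by 3, subtract $uu^T-vv^T$, where
$$u=\sqrt{2+A_{ii}}\,e_i+\frac{A_{i,i+1}}{\sqrt{2+A_{ii}}}\,e_{i+1},\qquad v=\sqrt2\,e_i-\frac{A_{i,i-1}}{\sqrt2}\,e_{i-1},$$
omitting the $e_{i+1}$ term if $i=K$. This clears row and column $i$. What remains is block diagonal, with blocks of order at most 2 and norm at most 2. Diagonalizing these blocks leaves at most $K+\lfloor K/3\rfloor$ columns in all, with $\|X\|^2\le 10/3+5/2+2<8$.

## 4. A real factorization with twice the bandwidth

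We work with block band matrices, which will later give constants independent of $b$. Assign integer *levels* $p_1\le\dots\le p_K$ to the coordinates. Let $E_k$ be the span of the coordinates of level at most $k$, and let $\Pi_k$ be the orthogonal projector onto it. Throughout this section, $A$ is symmetric and
$$A_{ij}=0\quad\text{whenever } |p_i-p_j|>b. \tag{3}$$
Equivalently, $AE_k\subseteq E_{k+b}$ for all integers $k$. Ordinary band matrices correspond to $p_i=i$. We normalize $\|A\|=1$ and write $r=\operatorname{rank}A$.

Call a $K\times r$ matrix an *echelon basis* if its columns span the range of $A$ and their first nonzero entries occur in rows $j_1<\dots<j_r$. These rows depend only on $A$. By LQ factorization, every basis of the range is an echelon basis times an orthogonal matrix.

Give the $i$th coordinate of $\mathbb R^r$ the level $p_{j_i}$. We use the notation $E_k$, $\Pi_k$ in that space too, and let $P$ be its diagonal matrix of levels. Every echelon basis $L$ satisfies $L^TE_k=E_k$. Consequently, if $A=LSL^T$, then
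$$LSE_k=AE_k\subseteq E_{k+b}. \tag{4}$$

The construction has two stages. We first find a factorization with small $L$ in which $S$ is banded in an averaged sense. We then eliminate $S$ along nested subspaces $W_k$ with $E_k\subseteq W_k\subseteq E_{k+b}$, which makes the band structure exact.

### 4.1. Balancing the factor

**Lemma 4.** *There are an echelon basis $L$ and a symmetric orthogonal $S$ such that*
$$A=LSL^T,\qquad \|L\|^2\le2b+1,\qquad \|PS-SP\|\le b+\tfrac12 .$$

*Proof.* Let $J$ be the diagonal matrix of signs of the nonzero eigenvalues of $A$. The set $\mathcal X$ of $K\times r$ matrices with $XJX^T=A$ is closed and nonempty, and each member is a basis of the range of $A$. Let $X_k$ consist of those rows $j_i$ of $X$ whose level is at most $k$, and let $r_k$ be their number. These rows are independent. Define
$$\Phi(X)=\|X\|_F^2+2\sum_{k=k_0}^{k_1}\log\det(X_kX_k^T),$$
where $k_0$ and $k_1$ are the least and greatest levels in $\mathbb R^r$.

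The matrix $X_{k_1}$ is square, and $X_{k_1}JX_{k_1}^T$ is a fixed submatrix of $A$. Thus $(\det X_{k_1})^2$ is a constant $c>0$ on $\mathcal X$. Fischer's inequality gives $\det(X_kX_k^T)\ge c\|X\|^{-2(r-r_k)}$. Hence $\Phi\to\infty$ as $\|X\|\to\infty$, and a minimizer exists. Write it as $LO$, with $L$ an echelon basis and $O$ orthogonal. Put $S=OJO^T$ and $H=L^TL$.

If $Z$ is symmetric and $ZS=-SZ$, then $Le^{tZ/2}O\in\mathcal X$ for all $t$. Because $L$ is in echelon form, the $k$th determinant along this curve is a constant times the leading $r_k\times r_k$ minor of $e^{tZ}$. Differentiating at $t=0$ gives
$$0=\operatorname{tr}(HZ)+2\sum_{k=k_0}^{k_1}\operatorname{tr}(\Pi_kZ)=\operatorname{tr}\big((H-2P)Z\big).$$
Here we used $\sum_k\Pi_k=(k_1+1)I-P$ and $\operatorname{tr}Z=0$. For the choice $Z=(H-2P)-S(H-2P)S$, the right side equals $\frac12\|Z\|_F^2$. Therefore
$$H-SHS=2(P-SPS). \tag{5}$$

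Let $x$ be a unit eigenvector of $H$ for its largest eigenvalue $\eta=\|L\|^2$, and put $v=Sx$. By Eq. (4), $HS=L^T(LS)$ maps $E_k$ into $E_{k+b}$. Since $\eta x=HSv$ and $\|HS\|=\eta$,
$$\|(I-\Pi_{k+b})x\|\le\|(I-\Pi_k)v\|\qquad\text{for every }k.$$
The squared entries of $x$ and of $v$ define two probability distributions on the levels, and this inequality compares their tails. Their means consequently satisfy $x^TPx\le v^TPv+b$. Equation (5) now yields
$$\eta-v^THv\le2b.$$
On the other hand, $Lv=LSHx/\eta=ALx/\eta$, so $v^THv\le\|Lx\|^2/\eta^2=1/\eta$. Thus $\eta-1/\eta\le2b$, which implies $\eta\le2b+1$.

Both $H$ and $SHS$ lie between $0$ and $\eta I$. Equation (5) therefore gives $\|PS-SP\|\le\eta/2\le b+\frac12$. ∎

We fix this $L$ and $S$. What matters about the commutator bound is that it is less than $b+1$, so the argument of Davis and Kahan [5] applies. Suppose $(I-\Pi_{k+b})S\Pi_k$ has norm $\sigma>0$, with unit singular vectors $u\in E_k$ and $v\perp E_{k+b}$. Then
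$$b+\tfrac12\ge v^T(PS-SP)u=\sigma(v^TPv-u^TPu)\ge\sigma(b+1),$$
so $\sigma\le1-1/(2b+2)$. For any $w\in\mathbb R^r$,
$$\|w\|=\|Sw\|\le\|\Pi_{k+b}Sw\|+\sigma\|w\|+\|(I-\Pi_k)w\|,$$
and hence
$$\|w\|\le(2b+2)\big(\|\Pi_{k+b}Sw\|+\|(I-\Pi_k)w\|\big). \tag{6}$$

### 4.2. Pivot subspaces

A subspace of $\mathbb R^r$ is *graded* if it is spanned by vectors each lying in a single level. Let $M$ be a symmetric operator on a graded space. We write $M_W$ for its compression to a subspace $W$. When $M_W$ is invertible, $M/W$ denotes the Schur complement, acting on the orthogonal complement of $W$.

Let $W$ be graded, with orthogonal projector $Q$. For $g\ge1$, we call $W$ a *$g$-pivot* for $M$ if
$$\max(\|x\|,\|Mx\|)\le g\max\big(\|QMx\|,\|(I-Q)x\|\big)\qquad\text{for all }x. \tag{7}$$
In that case $M_W$ is invertible, and for every $z$ the equation
$$QMx+(I-Q)x=z \tag{8}$$
has a unique solution, with $\|x\|,\|Mx\|\le g\|z\|$. Restricting $x$ in Eq. (7) shows that $W$ is also a $g$-pivot for $M_U$ whenever $U\supseteq W$ is graded.

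We apply this definition to geometrically scaled copies of $S$. Set
$$t=\lceil\log_2b\rceil,\qquad \rho=(300b^2)^{t+3},\qquad a=8(b+1).$$
Let $D_k$ multiply level $i$ by $\rho^{\,k-i+(b+1)/2}$, and put $M_k=D_kSD_k$. Then $M_{k+1}=\rho^2M_k$. Write $x^{(i)}$ for the component of $x$ in level $i$.

Suppose $y=M_kx$, and all level components of $x$ and $y$ have norm at most $\gamma$. For $w=D_kx$ we have $Sw=D_k^{-1}y$. Summing geometric series bounds each of the two norms on the right of Eq. (6) by $2\rho^{(b-1)/2}\gamma$. Thus
$$\|D_kx\|=\|D_k^{-1}y\|\le a\gamma\rho^{(b-1)/2}, \tag{9}$$
and in particular
$$\|x^{(i)}\|\le a\gamma\rho^{\,i-k-1},\qquad \|y^{(i)}\|\le a\gamma\rho^{\,k+b-i}. \tag{10}$$

**Lemma 5.** *If $W$ is a $g$-pivot for $M_k$ and $ag<\rho$, then*
$$E_k\subseteq W\subseteq E_{k+b},\qquad \|S_W^{-1}\|\le\rho^{b+1}.$$

*Proof.* Suppose $E_k\not\subseteq W$. Since $W$ is graded, some level $i\le k$ contains a unit vector $z\perp W$. The solution of Eq. (8) has $\|x^{(i)}\|\ge1$, whereas Eq. (10) gives $\|x^{(i)}\|\le ag/\rho<1$. Likewise, a unit vector $z\in W$ in a level $i>k+b$ would give $1\le\|y^{(i)}\|<1$. This proves both inclusions.

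Now take $w\in W$ and put $f=QSw$. For any $z$, let $x$ solve Eq. (8) and set $u=D_kx$. Equation (9) gives $\|u\|\le\rho^{(b+1)/2}\|z\|$. Because $D_k$ commutes with $Q$,
$$QSu=D_k^{-1}Qz,\qquad (I-Q)u=D_k(I-Q)z.$$
The identity $u^TSw=w^TSu$ therefore reads
$$u^Tf=w^TD_k^{-1}Qz-(Sw)^TD_k(I-Q)z.$$

Let $w'=(I-\Pi_k)w\in W$ and $w''=(\Pi_{k+b}-Q)Sw\in W^\perp$. The choice $z=D_kw'$ has $\|z\|\le\rho^{(b-1)/2}\|w'\|$ and gives $u^Tf=\|w'\|^2$. The choice $z=-D_k^{-1}w''$ has $\|z\|\le\rho^{(b-1)/2}\|w''\|$ and gives $u^Tf=\|w''\|^2$. Hence both $\|w'\|$ and $\|w''\|$ are at most $\rho^b\|f\|$. Since $\Pi_{k+b}Sw=f+w''$, Eq. (6) yields
$$\|w\|\le(2b+2)(2\rho^b+1)\|f\|\le\rho^{b+1}\|f\|.\qquad∎$$

Pivots can be obtained by maximizing a determinant. Say that $W$ has *maximum volume* for $M$ if it maximizes $|\det M_W|$ among graded subspaces of all dimensions. The zero subspace is assigned determinant 1. A maximizer exists by compactness, and its compression is invertible. The first part of the next proof is the argument of Mehrmann and Poloni [13], applied to graded subspaces.

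**Lemma 6.** *If $M$ acts on at most $s\ge1$ levels, a maximum-volume subspace is a $5s$-pivot for $M$. A maximum-volume subspace for $M_k$ is a $10b$-pivot, regardless of the number of levels.*

*Proof.* Partition $M$ according to $W\oplus W^\perp$, and form the symmetric principal pivot transform
$$\widehat M=\begin{bmatrix}-M_{11}^{-1}&M_{11}^{-1}M_{12}\\M_{21}M_{11}^{-1}&M/W\end{bmatrix}.$$
Then $y=Mx$ is equivalent to $(-x_1,y_2)=\widehat M(y_1,x_2)$. In particular, $W$ is a $g$-pivot with $g=(2+2\|\widehat M\|^2)^{1/2}$.

Split each level into its parts in $W$ and $W^\perp$, and choose any orthonormal basis of each part. Let $I_0$ index the basis vectors in $W$. By Tucker's theorem [14], the principal minor of $\widehat M$ on an index set $I$ equals
$$\pm\det M[I\mathbin\triangle I_0]\big/\det M[I_0],$$
where $\triangle$ denotes symmetric difference. Maximality bounds all these minors by 1 in magnitude. The minors of orders 1 and 2 then bound the diagonal entries of $\widehat M$ by 1 and the other entries by $\sqrt2$.

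Since the bases were arbitrary, the block of $\widehat M$ between any two parts has norm at most $\sqrt2$. The block $\widehat M^{(ij)}$ between levels $i$ and $j$ thus has norm at most $\sqrt8$. With $s$ levels we obtain $\|\widehat M\|\le3s$, and so $g\le5s$.

Now let $M=M_k$, and let $z$ be a unit vector in one level. For the solution of Eq. (8), every level component of $x$ and $y$ has norm at most $\sqrt{1+8}=3$. Thus Eq. (10) holds with $\gamma=3$. Since $\rho\ge6a$, the first paragraph of the proof of Lemma 5 again gives $E_k\subseteq W\subseteq E_{k+b}$. Consequently, the level-$i$ component of $\widehat Mz$ is $-x^{(i)}$ for $i\le k$ and $y^{(i)}$ for $i>k+b$.

Put $\omega_i=3$ for $k<i\le k+b$, and $\omega_i=2^{-n}$ when $i$ is at distance $n\ge1$ from this set of levels. Equation (10) shows that $\|\widehat M^{(ij)}\|\le\omega_i$. Symmetry then gives $\|\widehat M^{(ij)}\|\le\sqrt{\omega_i\omega_j}$. Hence $\|\widehat M\|\le\sum_i\omega_i=3b+2$, and $g\le5(b+1)\le10b$. ∎

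### 4.3. Nesting the pivots

Maximum-volume subspaces for neighboring values of $k$ need not be nested. We enforce nesting by choosing some pivots inside a compression or a Schur complement, at the following cost.

**Lemma 7.** *Let $U$ be a $g_0$-pivot for $M$.*

*(a) If $0<\theta\le1$ and $V$ is a $g$-pivot for $\theta M_U$, then $V$ is a $3g_0^2g$-pivot for $\theta M$.*

*(b) If $\theta\ge1$ and $V$ is a $g$-pivot for $\theta(M/U)$, then $U\oplus V$ is a $3g_0^2g$-pivot for $\theta M$.*

*Proof.* Write $Q_U$ and $Q_V$ for the orthogonal projectors. Given $x$, split it as $x'+x''$ with $x'\in U$ and $Q_UMx''=0$.

(a) Suppose $\|\theta Q_VMx\|\le1$ and $\|(I-Q_V)x\|\le1$. Since $(I-Q_U)x''=(I-Q_U)x$, the pivot property of $U$ gives $\|x''\|,\|Mx''\|\le g_0$. It follows that $\|(I-Q_V)x'\|\le2g_0$, while $\|\theta Q_VMx'\|\le1$. The pivot property of $V$ gives
$$\|x'\|,\ \|\theta Q_UMx'\|\le2g_0g.$$
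Applying that of $U$ to $\theta x'$ gives $\|\theta Mx'\|\le2g_0^2g$. Adding the bounds for $x'$ and $x''$, and using $\theta\le1$, proves (a).

(b) Suppose $\|\theta(Q_U+Q_V)Mx\|\le1$ and $\|(I-Q_U-Q_V)x\|\le1$. The pivot property of $U$, applied to $\theta x'$, gives $\|\theta x'\|,\|\theta Mx'\|\le g_0$. Put $\xi=(I-Q_U)x$, so that $Mx''=(M/U)\xi$. Then $\|\theta Q_VMx''\|\le2g_0$ and $\|(I-Q_V)\xi\|\le1$. The pivot property of $V$ gives
$$\|\xi\|,\ \|\theta Mx''\|\le2g_0g.$$
Finally, $\|x''\|\le g_0\|\xi\|\le2g_0^2g$. Adding the bounds, and using $\theta\ge1$, proves (b). ∎

**Lemma 8.** *There are subspaces $W_k$, $k\in\mathbb Z$, such that*
$$W_{k-1}\subseteq W_k,\qquad E_k\subseteq W_k\subseteq E_{k+b},\qquad \|S_{W_k}^{-1}\|\le\rho^{b+1}.$$

*Proof.* Put $\Gamma=300b^2=3(10b)^2$. We first prove the following claim by induction on $n$. If $M$ acts on at most $2b$ levels and $0<\theta_1<\dots<\theta_m$ with $m<2^n$, then there are $V_1\subseteq\dots\subseteq V_m$ such that $V_j$ is a $\Gamma^n$-pivot for $\theta_jM$.

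There is nothing to prove if $m=0$. Otherwise, choose a middle index $j$ and a maximum-volume subspace $U=V_j$ for $\theta_jM$. By Lemma 6, it is a $10b$-pivot. Apply the induction hypothesis to $M_U$ with the smaller multipliers, and to $M/U$ with the larger ones. Add $U$ to each subspace in the second chain. The combined chain is nested, and Lemma 7 multiplies the constants by at most $\Gamma$. This proves the claim.

For each $k$ divisible by $b$, let $W_k$ be a maximum-volume subspace for $M_k$. By Lemmas 5 and 6,
$$E_k\subseteq W_k\subseteq E_{k+b}\subseteq W_{k+b}\subseteq E_{k+2b}.$$
The operator $(M_k)_{W_{k+b}}/W_k$ therefore acts on at most $2b$ levels. Apply the claim to it with $n=t$ and $\theta_j=\rho^{2j}$ for $1\le j<b$. Define $W_{k+j}=W_k\oplus V_j$. All the resulting subspaces are nested.

By Lemma 7(b) with $U=W_k$, the subspace $W_{k+j}$ is a $\Gamma^{t+1}$-pivot for $(M_{k+j})_{W_{k+b}}$. Next apply Lemma 7(a) with $M=M_{k+b}$, $U=W_{k+b}$ and $\theta=\rho^{2(j-b)}$. It shows that $W_{k+j}$ is a $\Gamma^{t+2}$-pivot for $M_{k+j}$. Since $a\Gamma^{t+2}<\Gamma^{t+3}=\rho$, Lemma 5 supplies the remaining conclusions. ∎

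### 4.4. Assembling the factorization

Define
$$C_b=\rho^{b+2}=(300b^2)^{(b+2)(\lceil\log_2b\rceil+3)}.$$
Elimination along the subspaces $W_k$ now gives the main result.

**Theorem 9.** *Let $A$ be a real symmetric $K\times K$ matrix of half-bandwidth $b\ge1$ and rank $r$.*

*(a) $A$ has a signed factorization with exactly $r$ columns, span at most $2b$, and $\|X\|^2\le C_b\|A\|$.*

*(b) $A$ has a factorization of the form in Eq. (1). The matrix $L$ is lower triangular, with half-bandwidth $2b$, rank $r$ and exactly $r$ nonzero columns. The symmetric orthogonal matrix $S$ has half-bandwidth $b$.*

*Both statements hold with the same constant under Eq. (3), for arbitrary block sizes, when span and bandwidth are measured in levels.*

*Proof.* The case $A=0$ is trivial, so assume $\|A\|=1$. Take $L$ and $S$ from Lemma 4 and the $W_k$ from Lemma 8, with projectors $Q_k$. Let
$$B_k=SQ_kS_{W_k}^{-1}Q_kS,\qquad A_k=L(B_k-B_{k-1})L^T.$$
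We have $B_k=0$ for small $k$ and $B_k=S$ for large $k$. Hence $\sum_kA_k=A$.

The matrix $B_k$ agrees with $S$ on $W_k$ and vanishes on $(SW_k)^\perp$. Thus $B_k-B_{k-1}$ vanishes on both $W_{k-1}$ and $(SW_k)^\perp$. These two subspaces meet only at zero, because $S_{W_k}$ is invertible. It follows that
$$\operatorname{rank}A_k\le\dim W_k-\dim W_{k-1}.$$
The ranks of the $A_k$ therefore sum to exactly $r$.

Since $L^TE_{k-1}=E_{k-1}\subseteq W_{k-1}$, the matrix $A_k$ vanishes on $E_{k-1}$. By Eq. (4),
$$\operatorname{range}A_k\subseteq LSW_k\subseteq AE_{k+b}\subseteq E_{k+2b}. \tag{11}$$
Being symmetric, $A_k$ is supported on levels $k,\dots,k+2b$. Also, $\|A_k\|\le2(2b+1)\rho^{b+1}$.

Diagonalize each $A_k$, and collect the vectors $|\lambda|^{1/2}v$ from its orthonormal eigenpairs with $\lambda\ne0$. This gives $A=XJX^T$ with $r$ columns and span at most $2b$. Moreover, $XX^T=\sum_k(A_k^2)^{1/2}$. Each level meets at most $2b+1$ terms of this sum, so
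$$\|X\|^2\le2(2b+1)^2\rho^{b+1}\le C_b.$$
This proves (a).

For (b), write $X=\tilde LO$ with $\tilde L$ an echelon basis and $O$ orthogonal, and put $\tilde S=OJO^T$. Then $A=\tilde L\tilde S\tilde L^T$ and $\|\tilde L\|=\|X\|$. The matrices $A_j$ with $j>k$ vanish on $E_k$. Hence Eqs. (11) and (4) give
$$\tilde LE_k=\tilde L\tilde L^TE_k=XX^TE_k\subseteq\sum_{j\le k}\operatorname{range}A_j\subseteq AE_{k+b}=\tilde L\tilde SE_{k+b}.$$
In particular, $\tilde LE_k\subseteq E_{k+2b}$, which is the bandwidth bound for $\tilde L$. Cancelling the injective matrix $\tilde L$ and using $\tilde S^2=I$ gives $\tilde SE_k\subseteq E_{k+b}$, which is the bound for $\tilde S$.

Finally, place the $i$th column of $\tilde L$ in position $j_i$ of a $K\times K$ matrix whose other columns are zero. Extend $\tilde S$ by the identity on the unused positions. These are the required factors. ∎

The freedom to choose block sizes removes the dependence on $b$ as soon as the bands are slightly wider.

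**Corollary 10.** *For every $\delta>0$, each real symmetric $A$ of half-bandwidth $b$ can be written as $LSL^T$, where $L$ is lower triangular with half-bandwidth at most $(2+\delta)b$, $S$ is symmetric orthogonal with half-bandwidth at most $(1+\delta)b$, and*
$$\|L\|^2\le C_{\lceil3/\delta\rceil}\|A\|.$$

*Proof.* Take $s=\lfloor\delta b/3\rfloor+1$ and levels $p_i=\lceil i/s\rceil$. Then Eq. (3) holds with $\beta=\lceil b/s\rceil\le\lceil3/\delta\rceil$ in place of $b$. The factors from Theorem 9 have ordinary half-bandwidths at most
$$(2\beta+1)s-1\le2b+3(s-1)\qquad\text{and}\qquad(\beta+1)s-1\le b+2(s-1).$$
Since $3(s-1)\le\delta b$ and $C_\beta$ increases with $\beta$, the result follows. ∎

**Corollary 11.** *Let $K\ge2b+1$. Neither part of Theorem 9 holds with $2b-1$ in place of $2b$, even if the constant may depend on $K$ and $S$ may be dense. Nor can the half-bandwidth of $S$ be lowered to $b-1$, whatever the size and bandwidth of the triangular factor.*

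*Proof.* For part (a), use Theorem 2 with $h=2b-1$ and let $\epsilon\to0$.

For part (b), suppose $A_\epsilon=LSL^T$ with $L$ of half-bandwidth $h=2b-1$. The two matrices
$$\tfrac12(LL^T\pm A_\epsilon)=\tfrac12L(I\pm S)L^T$$
are positive-semidefinite with half-bandwidth $h$, and their ranks sum to $K$. Each has a Cholesky factor of half-bandwidth $h$ with as many nonzero columns as its rank [11, proof of Theorem 3]. Together these form a signed factorization with $K$ columns and $XX^T=LL^T$. Theorem 2 forces $\|L\|^2\ge1/\epsilon$.

For the last assertion, let $A$ be the permutation matrix exchanging $1$ and $b+1$. Then $Se_1=L^{-1}AL^{-T}e_1$ is a nonzero multiple of $L^{-1}e_{b+1}$. Hence $S_{b+1,1}\ne0$. ∎

## 5. Discussion

The factorization in Eq. (1) can be used much like a Cholesky factorization. For nonsingular $A$, the solution of $Ax=f$ is
$$x=L^{-T}SL^{-1}f.$$
This takes two banded substitutions and one banded multiplication, for a total of $O(Kb)$ operations, with no auxiliary system. The number of negative eigenvalues of $A$ is $(K-\operatorname{tr}S)/2$. For singular $A$, the null space is that of $L^T$. For positive-definite $A$, necessarily $S=I$, and $L$ is the usual Cholesky factor up to column signs.

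The results also identify what the hemiplex numbers contribute for band matrices. Their second real component substitutes for the diagonals $b+1,\dots,2b$ of a real factor. If even the last of these diagonals is withheld, some matrices need that component in a positive fraction of the columns to keep growth bounded. In particular, the continuous parameters $d_j$ suggested in [8] cannot guarantee both bounded growth and $o(K)$ additional unknowns. This does not exclude a solver that exploits structure among those unknowns.

Our factors need not inherit translation invariance from $A$. Diao and Han [6, Theorem 3] showed that a signed Laurent-polynomial factorization of a Hermitian symbol, with determinant not identically zero, needs $\max\nu_++\max\nu_-$ columns. Here $\nu_\pm$ count the positive and negative eigenvalues on the unit circle. A scalar symbol that changes sign thus needs two columns per row. Theorem 9 factors all finite sections of the same operator with at most one column per row and uniformly bounded growth.

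The proof uses a global minimization and maximum-volume subspaces, so it does not supply an $O(Kb^2)$ algorithm. We have also shown the column count in Theorem 2 to be exact only for $b=1$. The main question left open is the true growth at half-bandwidth exactly $2b$. Our constant is far too large for practical estimates, and its exponential size comes from the geometric weights of section 4.2. Lemma 4 by itself loses only a factor $2b+1$, and we know of no example that rules out a polynomial, or even an absolute, bound.
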